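# Inner Regularizations and the Complexity of Viscosity Solutions for Pessimistic Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan replace the possibly nonexistent solutions of a pessimistic bilevel problem by viscosity solutions, which are limits of solutions to regularized problems. We ask whether a viscosity solution can be computed. For the mixed extension of a finite two-player game with rational costs, their constructions give three inner regularizations, and the answer depends on which one is used.

For the strict $\varepsilon$-solutions, a viscosity solution can be computed exactly in polynomial time, although it may be irrational. For the Ekeland regularization, with the total variation norm, finding one is $\mathrm{FP}^{\mathrm{NP}}$-complete. For the proximal regularization, with the same norm, it is hard for the existential theory of the reals. Moreover, every nonempty subset of a unit cube defined by rational polynomial equations and weak inequalities is then the image of a set of viscosity solutions under a linear homeomorphism. The last two problems remain NP-hard for every $\ell^q$ norm with $q$ rational or infinite, even if one only has to decide whether a given pure strategy has probability $0$ or $1$.

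## 1 Introduction

A pessimistic bilevel optimization problem, $(PBOP)$, may have no solution because the follower's solutions map need not be lower semicontinuous. The remedy of Lignola and Morgan [1], which continues a long line of work on approximate solutions [2, 3], is to enlarge this map to a lower semicontinuous one, solve the resulting problem, and let the enlargement vanish. The enlargements are called *inner regularizations* and the limits, following Attouch [4], *viscosity solutions*.

Several regularizations are compared in [1], according to the hypotheses they require. All of them lead to minimum points of the same relaxed problem, and it is remarked there that the choice among them therefore does not affect the viscosity solution. When the relaxed problem has several minimum points, however, each regularization makes its own selection. This suggests the question studied here:

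*Can a viscosity solution be computed, and does the answer depend on the inner regularization?*

We consider finite games in mixed strategies, for which the optimistic value and the security value are both obtained by linear programming [5, 6]. The families of [1] then reduce to three: the strict $\varepsilon$-solutions $\widetilde{\mathfrak M}$, the Ekeland family $\widetilde{\mathfrak E}$ and the proximal family $\widetilde{\mathfrak P}$. For games with rational costs and the total variation norm, we prove that:

1) an $\widetilde{\mathfrak M}$-viscosity solution can be computed exactly in polynomial time (Theorem 3.1);

2) there is always a rational $\widetilde{\mathfrak E}$-viscosity solution, but finding any $\widetilde{\mathfrak E}$-viscosity solution is $\mathrm{FP}^{\mathrm{NP}}$-complete (Theorem 4.1);

3) finding a $\widetilde{\mathfrak P}$-viscosity solution is $\exists\mathbb R$-hard, and the set of these solutions can reproduce any nonempty subset of a unit cube defined by rational polynomial equations and weak inequalities (Theorem 5.1 and Corollary 5.1).

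NP-hardness holds for a whole class of regularizations, which contains $\widetilde{\mathfrak E}$ and $\widetilde{\mathfrak P}$ for the usual norms (Theorem 4.2). The contrast between 1) and 2) has a familiar source. On one family of games, $\widetilde{\mathfrak M}$ selects the points of a polytope with least weighted $\ell^1$ norm, whereas $\widetilde{\mathfrak E}$ selects those whose support has least weight (Proposition 4.1).

The closest earlier work is that of Gan, Han, Wu and Xu [7] on robust Stackelberg equilibria. As we shall see, these are the solutions of the problems regularized by $\widetilde{\mathfrak E}$. They prove NP-hardness for a *fixed* tolerance, by encoding a covering problem in the choice of the replies to be excluded, and we use the same idea. They also show that, under a nondegeneracy condition, the value converges to the polynomially computable optimistic value as the tolerance vanishes. Point 2) shows that the limit *strategies* are hard to find in general, although the limit value is easy.

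Lin and Chen [8] show that tolerating approximate replies costs the leader order $\varepsilon$ or order $\sqrt\varepsilon$, according to whether the replies are pure or mixed. They do not study computation. Other limits of perturbed Stackelberg equilibria have been considered for games in extensive form [9], where the unperturbed problem is already NP-hard. Universality is known for Nash equilibria of three-player games [10], whereas point 3) involves only two players. To our knowledge, the complexity of viscosity solutions has not been studied before.

Section 2 contains the definitions and describes the three regularizations. Sections 3, 4 and 5 are devoted to points 1), 2) and 3) respectively. Examples are collected in Section 6 and final remarks in Section 7.

## 2 Preliminaries and inner regularizations

### 2.1 Statement of the problem, notations and definitions

We denote by $\Delta_n$ the unit simplex of $\mathbb R^n$, by $e_j$ the unit vectors, and by $|z|$ the sum of the coordinates of $z$. On a simplex, an affine function is identified with a linear form.

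A *game* is given by linear forms $F_j,L_j$ on $\mathbb R^n$, $j=1,\dots,m$, with rational coefficients written in binary. The leader chooses $t\in\Delta_n$ and the follower then chooses $y\in\Delta_m$. Their costs are, respectively,
$$L(t,y)=\sum_j y_jL_j(t),\qquad F(t,y)=\sum_j y_jF_j(t).$$
The *regret* of the action $j$ is $r_j(t)=F_j(t)-\min_kF_k(t)$. The follower's solutions map is $\mathcal M(t)=\{y\in\Delta_m:\langle y,r(t)\rangle=0\}$, and the problem is
$$(PBOP)\qquad \omega=\inf_{t\in\Delta_n}\psi(t),\qquad \psi(t)=\max_{y\in\mathcal M(t)}L(t,y).$$

**Definition 2.1** [1] *A family $\mathfrak T=\{\mathcal T^\varepsilon,\varepsilon>0\}$ of set-valued maps from $\Delta_n$ to $\Delta_m$ is an inner regularization if:*

- $R_1)$ *$\mathcal M(t)\subseteq\mathcal T^\varepsilon(t)$ for all $t$ and $\varepsilon$;*
- $R_2)$ *$\limsup_k\mathcal T^{\varepsilon_k}(t_k)\subseteq\mathcal M(t)$ whenever $t_k\to t$ and $\varepsilon_k\downarrow0$;*
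- $R_3)$ *each $\mathcal T^\varepsilon$ is lower semicontinuous.*

For such a family we put
$$i_\varepsilon(t)=\sup_{y\in\mathcal T^\varepsilon(t)}L(t,y),\qquad \omega_\varepsilon=\min_{\Delta_n} i_\varepsilon,\qquad S_\varepsilon=\operatorname{argmin}_{\Delta_n} i_\varepsilon .$$
By $R_3)$, the function $i_\varepsilon$ is lower semicontinuous, so $S_\varepsilon$ is nonempty and compact. By $R_1)$ and $R_2)$, we have $i_\varepsilon\ge\psi$ and $i_\varepsilon\to\psi$ pointwise, so $\omega_\varepsilon\to\omega$.

Definition 2.2 of [1] requires that, for every sequence $\varepsilon_k\downarrow0$, the point $\widetilde t$ be a cluster point of some sequence $t_k\in S_{\varepsilon_k}$, and that $\omega_{\varepsilon_k}\to\omega$. Here it is therefore equivalent to the following.

**Definition 2.2** *A point $\widetilde t$ is a $\mathfrak T$-viscosity solution if $\operatorname{dist}(\widetilde t,S_\varepsilon)\to0$ as $\varepsilon\to0$.*

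The class $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an NP oracle. The class $\exists\mathbb R$, which contains NP, consists of the problems reducible in polynomial time to the solvability over the reals of a system of integer polynomial equations.

### 2.2 Inner regularizations

The three families are defined by
$$\widetilde{\mathcal M}^\varepsilon(t)=\{y:F(t,y)<F(t,y')+\varepsilon\ \ \forall y'\},$$
$$\widetilde{\mathcal E}^\varepsilon(t)=\{y:F(t,y)<F(t,y')+\varepsilon\|y-y'\|\ \ \forall y'\neq y\},$$
$$\widetilde{\mathcal P}^\varepsilon(t)=\{y:F(t,y)<F(t,y')+\|y-y'\|^2+\varepsilon\ \ \forall y'\},$$
where $y,y'\in\Delta_m$.

We call a norm *admissible* if it is semialgebraic and satisfies $\|z\|_\infty\le\|z\|\le\|z\|_1$ whenever $|z|=0$. The $\ell^q$ norms with $q\ge1$ rational or infinite are admissible. So is the *total variation norm* $\frac12\|z\|_1$, which is the one we use unless we say otherwise.

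**Definition 2.3** *An inner regularization is of threshold type if there are numbers $\delta=\delta(\varepsilon)>0$, tending to $0$ with $\varepsilon$, such that for all $t$:*

- $T_1)$ *$e_j\in\mathcal T^\varepsilon(t)$ whenever $r_j(t)<\delta$;*
- $T_2)$ *every $y\in\mathcal T^\varepsilon(t)$ gives total mass at most $\delta$ to the actions with $r_j(t)\ge2\delta$.*

**Proposition 2.1** *For every admissible norm:*

1. *$\widetilde{\mathfrak M}$, $\widetilde{\mathfrak E}$ and $\widetilde{\mathfrak P}$ are inner regularizations, and each has a viscosity solution;*
2. *$\widetilde{\mathfrak E}$ and $\widetilde{\mathfrak P}$ are of threshold type, with $\delta=\varepsilon$ and $\delta=2\sqrt\varepsilon$ respectively.*

**Proof**

We first check $T_1)$ and $T_2)$. Let $y'\ne e_j$ and $a=1-y'_j$. Then $F(t,e_j)-F(t,y')\le ar_j$ and $0<a\le\|e_j-y'\|$. Since $ar_j-a^2\le r_j^2/4$, we get $T_1)$ for both families.

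Now let $y$ give mass at least $a>0$ to the actions with $r_j\ge2\delta$. Moving mass $a$ from them to a best reply lowers $F$ by at least $2\delta a$ and displaces $y$ by at most $2a$. This is incompatible with $y\in\widetilde{\mathcal E}^\varepsilon(t)$. For $a=\delta/4$, it is also incompatible with $y\in\widetilde{\mathcal P}^\varepsilon(t)$. This proves $T_2)$.

Condition $R_1)$ is evident. Condition $R_2)$ holds because $\langle y,r(t)\rangle$ tends to $0$ with $\varepsilon$, uniformly for $y\in\mathcal T^\varepsilon(t)$.

For $R_3)$, it suffices that $\{t:y\in\mathcal T^\varepsilon(t)\}$ be open for each $y$. This is clear for $\widetilde{\mathfrak M}$ and $\widetilde{\mathfrak P}$. Moreover, $y\in\widetilde{\mathcal E}^\varepsilon(t)$ means that $-F(t,z)<\varepsilon$ for all unit vectors $z$ in the polyhedral cone of feasible directions at $y$, and these form a compact set. (For the lower semicontinuity of Ekeland points in general, see [11].)

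Finally, let $\widetilde t$ be a cluster point of a sequence $t_k\in S_{\varepsilon_k}$ with $\varepsilon_k\to0$. By the Tarski–Seidenberg theorem, the bounded function $\varepsilon\mapsto\operatorname{dist}(\widetilde t,S_\varepsilon)$ is semialgebraic. It therefore has a limit at $0$ [12], and this limit must be zero. $\square$

**Proposition 2.2** *For the total variation norm:*

1. *$y\in\widetilde{\mathcal E}^\varepsilon(t)$ if and only if $y_j=0$ whenever $r_j(t)\ge\varepsilon$;*
2. *for $\varepsilon=h^2$ with $0<h\le1$, $y\in\widetilde{\mathcal P}^\varepsilon(t)$ if and only if there is $\beta\in[0,1[$ such that*
$$\sum_jy_j\,(r_j(t)-2h\beta)^+<h^2(1-\beta^2).\tag{1}$$

**Proof**

For $z=(y-y')^+$ we have $\|y-y'\|=|z|$ and $F(t,y)-F(t,y')\le\langle z,r\rangle$. Conversely, let $0\le z\le y$. Moving the mass $z$ to a best reply lowers $F$ by $\langle z,r\rangle$ and displaces $y$ by at most $|z|$. The first assertion follows.

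We also obtain that $y\in\widetilde{\mathcal P}^\varepsilon(t)$ if and only if $\max_{0\le z\le y}(\langle z,r\rangle-|z|^2)<h^2$. Since $-|z|^2=\min_{0\le b\le1}(b^2-2b|z|)$, the minimax theorem shows that this maximum equals
$$\min_{0\le b\le1}\Big(b^2+\sum_jy_j(r_j-2b)^+\Big).$$
It remains to put $b=h\beta$. $\square$

By the first assertion, for $\widetilde{\mathfrak E}$ the set $S_\varepsilon$ consists exactly of the leader's strategies in the $\varepsilon$-robust Stackelberg equilibria of [7].

**Remark 2.1** The other families of [1] give nothing new for games. Those that allow violations of the constraint coincide with the three above, because the follower's constraint is the whole of $\Delta_m$. The non-strict $\varepsilon$-solutions give the same functions $i_\varepsilon$ as $\widetilde{\mathfrak M}$.

The distance family and the non-strict Ekeland family violate $R_3)$ for $F_1=0$, $F_2=t\in[0,1]$ [1, Example 2.2 and Remark 3.2]. So does the non-strict proximal family, contrary to [1, Proposition 3.3]. Indeed, for $\varepsilon=h^2<1/4$ it equals $\Delta_2$ at $t=2h$, and it forces $y_2<h$ for $t>2h$.

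## 3 Viscosity solutions for the strict $\varepsilon$-solutions

For $\lambda\ge0$ we put
$$G(t,\lambda)=\max_j\big(L_j(t)-\lambda r_j(t)\big),\qquad v(\lambda)=\min_{t\in\Delta_n}G(t,\lambda),\qquad X(\lambda)=\operatorname{argmin}_{t\in\Delta_n}G(t,\lambda).$$
For $\lambda>0$, the maximum is attained at the replies of a follower who minimizes $F-L/\lambda$, as in Molodtsov's method (see [3]).

The function $v$ is continuous and nonincreasing. We have $G(t,\lambda)\ge\psi(t)$, with equality when $t$ is fixed and $\lambda$ is large. Hence $v(\lambda)\to\omega$ as $\lambda\to\infty$. Let
$$\lambda^*=\inf\{\lambda\ge0:v(\lambda)=\omega\}\in[0,+\infty].$$

**Proposition 3.1** *For the family $\widetilde{\mathfrak M}$, let $\Lambda_\varepsilon=\operatorname{argmin}_{\lambda\ge0}(\varepsilon\lambda+v(\lambda))$. Then:*

1. *$S_\varepsilon=\bigcup_{\lambda\in\Lambda_\varepsilon}X(\lambda)$, $\Lambda_\varepsilon\subseteq[0,\lambda^*]$, and $\min\Lambda_\varepsilon\to\lambda^*$ as $\varepsilon\to0$.*
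2. *If $\lambda^*<\infty$, all viscosity solutions belong to $X(\lambda^*)$. If $\lambda^*=0$, they fill $X(0)$.*
3. *If $\lambda^*>0$, and $t(\lambda)\in X(\lambda)$ converges to $\widetilde t$ as $\lambda\uparrow\lambda^*$, then $\widetilde t$ is a viscosity solution.*

**Proof**

The closure of $\widetilde{\mathcal M}^\varepsilon(t)$ is $\{y\in\Delta_m:\langle y,r(t)\rangle\le\varepsilon\}$. Linear programming duality therefore gives
$$i_\varepsilon(t)=\min_{\lambda\ge0}\big(\varepsilon\lambda+G(t,\lambda)\big).$$
Minimizing jointly in $(t,\lambda)$, we get the formula for $S_\varepsilon$.

Since $v$ is constant beyond $\lambda^*$, we have $\Lambda_\varepsilon\subseteq[0,\lambda^*]$. If $\bar\lambda<\lambda^*$, then $v\ge v(\bar\lambda)>\omega$ on $[0,\bar\lambda]$. As $\omega_\varepsilon\to\omega$, the set $\Lambda_\varepsilon$ avoids $[0,\bar\lambda]$ for small $\varepsilon$. This proves the first assertion.

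The second follows because $X$ has a closed graph. For the third, put $t(\lambda^*)=\widetilde t\in X(\lambda^*)$ if $\lambda^*$ is finite, and choose $\lambda_\varepsilon\in\Lambda_\varepsilon$. Then $t(\lambda_\varepsilon)\in S_\varepsilon$ and $t(\lambda_\varepsilon)\to\widetilde t$. $\square$

It remains to follow one optimal basis up to $\lambda^*$, in the spirit of asymptotic linear programming [13].

**Theorem 3.1** *There is a polynomial-time algorithm which, given a game, computes $\omega$ and an $\widetilde{\mathfrak M}$-viscosity solution. The solution is returned in the form $R(\alpha)$. Here $R$ is a vector of rational functions over $\mathbb Q$, and $\alpha$ is a real algebraic number of degree at most $n$, given by a polynomial and an isolating interval.*

**Proof**

*Step 1: bases.* For $\lambda\ge0$ we have $G=\min_k\max_j\big(L_j-\lambda(F_j-F_k)\big)$. So $v(\lambda)$ is the least of the values of the $m$ linear programs
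$$LP_k(\lambda):\qquad\min\big\{s:\ t\in\Delta_n,\ \ L_j(t)-\lambda(F_j(t)-F_k(t))\le s\ \ \forall j\big\}.$$
If $(t,v(\lambda))$ is feasible for one of them, then $t\in X(\lambda)$.

A *basis* $B$ consists of an index $k$ and of $n$ among the $n+m$ inequalities of $LP_k$. Taken as equations, together with $|t|=1$, they form a square system. After clearing denominators, let $D_B(\lambda)$ be its determinant. We discard $B$ if $D_B\equiv0$. Otherwise Cramer's rule gives the basic solution $t_B=U_B/D_B$, $s_B=V_B/D_B$, where all the polynomials have integer coefficients and degree at most $n$.

We call $B$ *optimal at $\lambda$* if $D_B(\lambda)\neq0$ and its basic solution is feasible with value $v(\lambda)$. For rational $\lambda$, an optimal basis can be found in polynomial time [14].

*Step 2: critical numbers.* Consider the following polynomials:

- each $D_B$;
- $D_B$ times the slack of each inequality of its program at the basic solution;
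- each $V_BD_{B'}-V_{B'}D_B$.

Call *critical* the real roots of those that are not identically zero. These polynomials have degree at most $2n$, and their coefficients have polynomial bit length. Apply Cauchy's bound and the root separation bound for integer polynomials [12, Chapter 10] to the products of two of them. Without listing the bases, we obtain an integer $N$, polynomial in the input size, such that critical numbers have modulus less than $2^N$ and distinct ones differ by more than $2^{-N}$.

On an interval of $[0,\infty[$ containing no critical number, neither the feasible bases nor the order of their values can change. So a basis that is optimal at one point of such an interval is optimal on all of it.

In particular, if $0<\lambda^*<\infty$, then $\lambda^*$ is critical. Otherwise $v$ would be a single rational function near $\lambda^*$, constant on the right of $\lambda^*$ but not on the left.

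*Step 3: the algorithm.* Compute a basis $B_\infty$ optimal at $2^N$. It is optimal on $[2^N,\infty[$, so $\omega=\lim_{\lambda\to\infty}s_{B_\infty}(\lambda)$. There are three cases.

- If $v(2^N)>\omega$, then $\lambda^*=\infty$. Return the limit at infinity of the bounded rational function $t_{B_\infty}$.
- If $v(0)=\omega$, return a rational point of $X(0)$.
- Otherwise, $2N$ bisections of $[0,2^N]$ give $\lambda_0<\lambda^*\le\lambda_1=\lambda_0+2^{-N}$.

In the last case, $\lambda^*$ is the only critical number in $[\lambda_0,\lambda_1]$. Compute a basis $B$ optimal at $\lambda_0$. It is optimal on $[\lambda_0,\lambda^*[$, so $t_B$ is bounded there. Hence $t_B$, reduced to lowest terms, is a vector $R$ with no pole at $\lambda^*$.

The polynomial $V_B-\omega D_B$ has degree at most $n$ and vanishes at $\lambda^*$ but not at $\lambda_0$. Since here $s_{B_\infty}\equiv\omega$, it divides the nonzero polynomial $V_BD_{B_\infty}-V_{B_\infty}D_B$. So $\lambda^*$ is its only root in $[\lambda_0,\lambda_1]$. Return $R(\lambda^*)$.

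In each case the output is a viscosity solution, by Proposition 3.1. $\square$

## 4 Viscosity solutions for the Ekeland regularization

In the games of this section and the next, the leader has $n=2d$ pure strategies. We write $t=(x,u)$ with $x,u\in\mathbb R^d$ and put $p=x+u$. We use as coordinates the pair $(p,u)$, which ranges over $p\in\Delta_d$, $0\le u\le p$.

Let $Q=\{p\in\Delta_d:g_l(p)\le0,\ l=1,\dots,q\}$ be a nonempty rational polytope, let $g_0=0$, and let $w_1,\dots,w_d$ be positive integers. The game $\Gamma(Q,w)$ has the following actions for the follower:

| action | follower's cost | leader's cost |
|---|---|---|
| $l=0,\dots,q$ | $0$ | $\langle w,u\rangle+g_l(p)$ |
| $i=1,\dots,d$ | $u_i$ | $\langle w,u\rangle+p_i$ |

The follower's costs are also the regrets. We put
$$\gamma(p)=\max_{0\le l\le q}g_l(p),\qquad w(J)=\sum_{i\in J}w_i,\qquad W=\min_{p\in Q}w(\operatorname{supp}p).$$

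**Proposition 4.1** *In the game $\Gamma(Q,w)$:*

1. *for an inner regularization of threshold type, every viscosity solution is of the form $(p,0)$ with $p\in Q$ and $w(\operatorname{supp}p)\le3W$;*
2. *the $\widetilde{\mathfrak E}$-viscosity solutions are exactly the points $(p,0)$ such that $p$ minimizes $w(\operatorname{supp}p)$ over $Q$;*
3. *the $\widetilde{\mathfrak M}$-viscosity solutions are exactly the points $(p,0)$ such that $p$ minimizes $\langle w,p\rangle$ over $Q$.*

**Proof**

Let $p^*\in Q$ be any point with $w(\operatorname{supp}p^*)=W$, and let $\chi$ be the indicator vector of its support.

Point 1. Put $J(u)=\{i:u_i\ge\delta\}$. By $T_1)$,
$$i_\varepsilon(p,u)\ \ge\ \langle w,u\rangle+\max\big\{\gamma(p),\ p_i\ (i\notin J(u))\big\}.\tag{2}$$
For small $\varepsilon$ the point $(p^*,2\delta\chi)$ is feasible. At this point, $T_2)$ gives $\omega_\varepsilon\le2W\delta+\delta\le3W\delta$.

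Consequently, every $(p,u)\in S_\varepsilon$ satisfies $w(J(u))\le3W$. Moreover, $\langle w,u\rangle$, $\gamma(p)$ and the $p_i$ with $i\notin J(u)$ are all at most $3W\delta$. We conclude by passing to the limit along a sequence on which $J(u)$ is constant.

Point 2. By Proposition 2.2, (2) is now an equality, with $\delta=\varepsilon$. So $i_\varepsilon(p^*,\varepsilon\chi)=W\varepsilon$ for small $\varepsilon$. The argument of Point 1 then shows that every viscosity solution has $w(\operatorname{supp}p)=W$.

Conversely, by compactness there is $c>0$ such that the maximum in (2) is at least $c$ whenever $J(u)$ contains the support of no point of $Q$. In the opposite case, $\langle w,u\rangle\ge W\varepsilon$. Hence $(p^*,\varepsilon\chi)\in S_\varepsilon$ for all small $\varepsilon$, and $(p^*,0)$ is a viscosity solution.

Point 3. Let $W_1=\min_Q\langle w,\cdot\rangle>0$. By linear programming duality, there is $H\ge0$ such that $\langle w,p\rangle\ge W_1-H\gamma(p)$ on $\Delta_d$.

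Put $a=\max\{\gamma(p),\max_i(p_i-\lambda u_i)\}\ge0$. Then $u_i\ge(p_i-a)/\lambda$ for all $i$, so that
$$G((p,u),\lambda)=\langle w,u\rangle+a\ \ge\ \frac{W_1}{\lambda}+a\Big(1-\frac{H+|w|}{\lambda}\Big).$$
For $\lambda>H+|w|$, it follows that $v(\lambda)=W_1/\lambda$ and
$$X(\lambda)=\{(p,p/\lambda):p\in Q,\ \langle w,p\rangle=W_1\}.$$
Thus $\lambda^*=\infty$, and the first assertion of Proposition 3.1 gives the result. $\square$

We use Krentel's theorem [15]: every function in $\mathrm{FP}^{\mathrm{NP}}$ can be computed in polynomial time from the lexicographically largest satisfying assignment of one formula in conjunctive normal form, constructed in polynomial time.

**Theorem 4.1** *For the total variation norm, finding an $\widetilde{\mathfrak E}$-viscosity solution is $\mathrm{FP}^{\mathrm{NP}}$-complete. More precisely:*

1. *a rational $\widetilde{\mathfrak E}$-viscosity solution exists and can be computed in polynomial time with an NP oracle;*
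2. *every function in $\mathrm{FP}^{\mathrm{NP}}$ can be computed in polynomial time from any point at $\ell^\infty$-distance less than $n^{-2}$ from an $\widetilde{\mathfrak E}$-viscosity solution of one game, constructed in polynomial time.*

**Proof**

Point 1. For $k\in J\subseteq\{1,\dots,m\}$, consider the linear program
$$\min\big\{s:\ t\in\Delta_n,\ \ F_j(t)-F_k(t)\ge\varepsilon\ (j\notin J),\ \ L_j(t)\le s\ (j\in J)\big\}.$$
By Proposition 2.2, every feasible pair satisfies $i_\varepsilon(t)\le s$. Conversely, $(t,i_\varepsilon(t))$ is feasible when $k$ is a best reply and $J=\{j:r_j(t)<\varepsilon\}$. So $\omega_\varepsilon$ is the least value of a feasible basic solution of these programs.

Since $\varepsilon$ occurs only in the right-hand sides, the basic solutions have the form $(t^0+\varepsilon t^1,s^0+\varepsilon s^1)$, with rational coefficients of polynomial size. We can therefore compute $N$, polynomial in the input size, such that no slack and no difference of two values changes sign on $]0,2^{-N}]$.

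A triple formed by $k$, $J$ and a basis is a certificate that can be checked in polynomial time. Binary search and prefix search with an NP oracle thus give an optimal triple for $\varepsilon=2^{-N}$. It stays optimal for all smaller $\varepsilon$, so its $t^0$ is a viscosity solution.

Point 2. Let $\mathcal H$ be a nonempty family of nonempty subsets of $\{1,\dots,d\}$, and put
$$Q=\Big\{p\in\Delta_d:\ d\sum_{i\in H}p_i\ge1\ \ \forall H\in\mathcal H\Big\}.$$
The uniform distribution on any hitting set of $\mathcal H$ belongs to $Q$. Conversely, for $p\in Q$ the set $\{i:p_i\ge d^{-2}\}$ is a hitting set.

By Proposition 4.1, the support of a viscosity solution of $\Gamma(Q,w)$ is therefore a hitting set of minimum weight, and all its nonzero coordinates are at least $d^{-2}=4n^{-2}$. This support can be read from the given approximation.

Now take a formula in the variables $z_1,\dots,z_\nu$. Let the ground set consist of the $2\nu$ literals, and let $\mathcal H$ consist of the clauses and of the pairs $\{z_i,\neg z_i\}$. Give weight $2^\nu$ to $z_i$ and weight $2^\nu+2^{\nu-i}$ to $\neg z_i$.

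The hitting sets of weight less than $(\nu+1)2^\nu$ are exactly the satisfying assignments. The lightest of them is the lexicographically largest. $\square$

Hardness depends neither on the norm nor on high accuracy. We use the following consequence of [16]: given $\mathcal H$ and an integer $\kappa\ge1$, it is NP-hard to distinguish the case in which there is a hitting set of size at most $\kappa$ from the case in which every hitting set has size greater than $12\kappa$.

**Theorem 4.2** *From $(\mathcal H,\kappa)$ one can construct in polynomial time a game such that, for every inner regularization of threshold type, all viscosity solutions have $t_1=0$ in the first case and $t_1=1$ in the second.*

*In particular, for every admissible norm, it is NP-hard to approximate an $\widetilde{\mathfrak E}$- or a $\widetilde{\mathfrak P}$-viscosity solution within $\ell^\infty$-distance less than $1/2$.*

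**Proof**

Let the ground set be $\{2,\dots,d\}$. Take $w_1=4\kappa$, $w_i=1$ for $i\ge2$, and
$$Q=\Big\{p\in\Delta_d:\ p_1+d\sum_{i\in H}p_i\ge1\ \ \forall H\in\mathcal H\Big\}.$$
Let $(p,0)$ be a viscosity solution of $\Gamma(Q,w)$, so that $t_1=p_1$. We apply the first assertion of Proposition 4.1.

In the first case $W\le\kappa$. Hence $w(\operatorname{supp}p)\le3\kappa<w_1$, and $p_1=0$.

In the second case $W\le4\kappa$, because $e_1\in Q$. Hence $w(\operatorname{supp}p)\le12\kappa$, so $p$ vanishes on some $H\in\mathcal H$. This forces $p_1=1$.

The last statement follows from Proposition 2.1. $\square$

## 5 Viscosity solutions for the proximal regularization

In this section the norm is the total variation norm and $\varepsilon=h^2$.

The set $\widetilde{\mathcal M}^\varepsilon(t)$ is defined by one linear inequality, which is why a single multiplier sufficed in Section 3. By (1), $\widetilde{\mathcal P}^\varepsilon(t)$ is a union of such sets, one for each $\beta$. We shall make different values of $\beta$ impose different quadratic inequalities on the leader.

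**Theorem 5.1** *Let $a_l,b_l,c_l$ $(l=1,\dots,q)$ and $g$ be rational linear forms on $\mathbb R^d$. Assume that:*

*i) the set $Z=\{p\in\Delta_d:a_l(p)b_l(p)\ge c_l(p)\ \forall l\}$ is nonempty;*

*ii) $g\ge0$ on $\Delta_d$.*

*Then one can construct in polynomial time a game, with $2d$ pure strategies for the leader, such that:*

1. *every $\widetilde{\mathfrak P}$-viscosity solution is of the form $(p,0)$ with $p\in Z$;*
2. *if $Z_0=\{p\in Z:g(p)=0\}$ is nonempty, the set of $\widetilde{\mathfrak P}$-viscosity solutions is exactly $Z_0\times\{0\}$.*

**Proof**

*Step 1: normalization of the inequalities.* Put $K=1+d+q$, $\nu=1/(4K)$ and $\sigma=\nu^2/100$. Let $R\ge1$ be a rational bound for the absolute values of the coefficients of the $a_l,b_l,c_l$, and put $\eta=\sigma/(3R)$. Consider the following $K$ triples $(A_k,B_k,C_k)$ of linear forms on $\Delta_d$:

- $(1,1,1)$, which has index $k=1$;
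- $(1+\eta p_i,\ 1,\ 1+\eta p_i)$ for $i=1,\dots,d$;
- $(1+\eta a_l,\ 1+\eta b_l,\ 1+\eta a_l+\eta b_l+\eta^2c_l)$ for $l=1,\dots,q$.

All these forms take values in $[1-\sigma,1+\sigma]$. For $\xi,p\in\Delta_d$ we have
$$A_k(\xi)B_k(\xi)\ge C_k(p)\ \ \forall k\qquad\Longleftrightarrow\qquad\xi=p\in Z.\tag{3}$$
Indeed, the second group says that $\xi\ge p$, which means $\xi=p$. The third group then says that $p\in Z$.

*Step 2: the game.* Put $\beta_k=\frac12+(k-1)\nu\in[\frac12,\frac34[$. Define on $\Delta_d$ the linear forms
$$\lambda_k=\frac{A_k}{2-\beta_k^2},\qquad s_k=(1-\beta_k^2)\lambda_k,\qquad\rho_k=\beta_k+\frac{2-\beta_k^2}{2\beta_k}B_k,\qquad\ell_k=\frac{C_k}{\beta_k}.$$
They satisfy
$$\frac{\ell_k(p)}{2\lambda_k(\xi)(\rho_k(\xi)-\beta_k)}=\frac{C_k(p)}{A_k(\xi)B_k(\xi)}.\tag{4}$$
We claim that, everywhere on $\Delta_d$,
$$\tfrac12<\lambda_1<\dots<\lambda_K<1,\qquad\tfrac12>s_1>\dots>s_K>\tfrac14,\qquad\rho_k>\tfrac32,\tag{5}$$
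$$\ell_j<2\lambda_k(\rho_j-\beta_k)\quad\text{for }j\ne k.\tag{6}$$

Suppose first that all the $A_k,B_k,C_k$ equal $1$. Then $\lambda_k\in[\frac47,\frac{16}{23}]$, $s_k=1-\lambda_k$, $\lambda_{k+1}-\lambda_k\ge\nu/4$ and $\rho_k\in[1.7,2.25]$. Moreover,
$$2\lambda_k(\rho_j-\beta_k)-\ell_j=\frac{(\beta_j-\beta_k)^2}{\beta_j(2-\beta_k^2)}\ge\frac{\nu^2}{2}=50\sigma\qquad(j\neq k).$$
Restoring the true forms changes each of $\lambda_k,s_k,\rho_k,\ell_k$ by at most $2\sigma$, and the left-hand side above by at most $14\sigma$. This proves (5) and (6).

Put $g_1=g$ and $g_k=0$ for $k>1$. The follower has the following $2K+2$ actions:

| action | follower's cost | leader's cost |
|---|---|---|
| $o$ | $0$ | $2\lvert u\rvert$ |
| $*$ | $2\lvert u\rvert$ | $2\lvert u\rvert+\frac18$ |
| $k^-$ | $2\beta_k\lvert u\rvert$ | $3\lvert u\rvert-s_k(u)$ |
| $k^+$ | $2\rho_k(u)$ | $3\lvert u\rvert-s_k(u)+\ell_k(p)+g_k(u)$ |

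Here the forms are extended homogeneously, so that $s_k(u)=|u|\,s_k(u/|u|)$, and likewise for $\rho_k$ and $g_k$. The follower's costs are also the regrets.

*Step 3: a lower bound.* Let $h<1/32$. Write $u=h\mu\xi$ with $\mu\ge0$ and $\xi\in\Delta_d$.

If $\mu<1$, the action $*$ has regret less than $2h$, so $T_1)$ gives $i_\varepsilon\ge1/8$. If $\mu\ge2$, the action $o$ gives $i_\varepsilon\ge4h$. Thus
$$i_\varepsilon(p,u)\ge4h\qquad\text{if }\mu\notin[1,2[.\tag{7}$$

Now let $\mu\in[1,2[$, and let $k$ be such that $\mu\beta_k<1$. Put
$$\zeta_k=\frac{1-\mu^2\beta_k^2}{2\mu(\rho_k(\xi)-\beta_k)}\in\ ]0,1[.$$
For $0\le\zeta<\zeta_k$, the reply $(1-h\zeta)e_{k^-}+h\zeta e_{k^+}$ satisfies (1) with $\beta=\mu\beta_k$. Letting $\zeta\uparrow\zeta_k$, we get
$$\frac{i_\varepsilon(p,u)}{h}\ \ge\ \Phi_k(\mu,\xi,p)+\zeta_kg_k(u),\qquad\text{where }\ \Phi_k=\mu(3-s_k(\xi))+\zeta_k\ell_k(p).\tag{8}$$

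For $k=1$ we have $\beta_1=\frac12$, $s_1=\frac37$, $\rho_1=\frac94$ and $\ell_1=2$. So (8) applies for all $\mu\in[1,2[$, and
$$\Phi_1=\frac{17\mu}{7}+\frac{4}{7\mu}\ \ge\ 3+(\mu-1).\tag{9}$$
For $\mu=1$ and every $k$, identity (4) gives
$$\Phi_k(1,\xi,p)=3+s_k(\xi)\Big(\frac{C_k(p)}{A_k(\xi)B_k(\xi)}-1\Big).\tag{10}$$

From (3) and (7)–(10), we conclude that $i_\varepsilon\ge3h$ everywhere. Equality requires $\mu=1$, $\xi=p\in Z$ and $g(p)=0$.

*Step 4: an upper bound.* Fix $p\in Z$, and evaluate all the forms at $p$. We claim that, for all small $h$,
$$i_\varepsilon(p,hp)\le3h+h^2g(p).\tag{11}$$

By (3), (4) and (6), for all small $h$ we have
$$\ell_j+h(s_i-s_j)\le2\lambda_i(\rho_j-\beta_i)\qquad\text{for all }i,j.\tag{12}$$

Let $y\in\widetilde{\mathcal P}^\varepsilon(p,hp)$, and let $\beta$ be as in (1). Since $\rho_1-\beta>\frac12$, inequality (1) gives $y_{1^+}<h$. So the term $g(u)$ contributes at most $h^2g(p)$ to the leader's cost, and we may assume that $g=0$.

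It suffices to find $\lambda\ge0$ such that, for every action $\alpha$,
$$L_\alpha-3h\ \le\ \lambda\big[(r_\alpha/h-2\beta)^+-h(1-\beta^2)\big].$$
Indeed, by (1), the average of the right-hand sides under $y$ is at most $0$. With $s=\lambda(1-\beta^2)$, the required inequalities are

- (a) $s\le1$, for the action $o$;
- (b) $\frac18+h(s-1)\le2\lambda(1-\beta)$, for the action $*$;
- (c) $h(s-s_j)\le2\lambda(\beta_j-\beta)^+$, for the actions $j^-$;
- (d) $\ell_j+h(s-s_j)\le2\lambda(\rho_j-\beta)$, for the actions $j^+$.

Let $k\in\{0,\dots,K\}$ be the number of indices $j$ with $\beta_j\le\beta$. Take
$$\lambda=\min\Big\{\frac{s_k}{1-\beta^2},\ \lambda_{k+1}\Big\},$$
omitting the first term if $k=0$ and the second if $k=K$.

By (5) we have $\frac14<s<1$. This gives (a). It also gives (b), because $2\lambda(1-\beta)\ge s$.

If $j\le k$, then $s\le s_k\le s_j$, and (c) holds. If $j>k$, then $\lambda\le\lambda_j$. Hence $s-s_j\le\lambda(\beta_j^2-\beta^2)\le2\lambda(\beta_j-\beta)$, and (c) holds again.

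For (d), suppose first that $\lambda=\lambda_{k+1}$. Then (d) is the sum of (12) with $i=k+1$ and of (c) for the index $k+1$.

Otherwise $k\ge1$ and $s=s_k$. The function $b\mapsto(\rho_j-b)/(1-b^2)$ increases on $[\frac12,1[$, because its derivative has the sign of $2b\rho_j-1-b^2\ge3b-1-b^2>0$. Therefore
$$2\lambda(\rho_j-\beta)=2s_k\frac{\rho_j-\beta}{1-\beta^2}\ \ge\ 2s_k\frac{\rho_j-\beta_k}{1-\beta_k^2}=2\lambda_k(\rho_j-\beta_k),$$
and (d) follows from (12) with $i=k$. This proves (11).

*Step 5: conclusion.* Since $Z\ne\emptyset$, (11) gives $\omega_\varepsilon\le3h+O(h^2)$. Consider a convergent sequence of points of $S_\varepsilon$ with $h\to0$. By (7)–(9), along it we have $\mu\to1$, and so $u\to0$.

Pass to a subsequence on which $\xi$ converges. Then (8) gives $\Phi_k(1,\xi,p)\le3$ in the limit, for every $k$. By (10) and (3), the limit $p$ belongs to $Z$. This is the first assertion.

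If $Z_0\ne\emptyset$, Steps 3 and 4 show that, for small $h$, we have $\omega_\varepsilon=3h$ and $S_\varepsilon\subseteq\{(p,hp):p\in Z_0\}$. They also show that, for each $p\in Z_0$, the point $(p,hp)$ belongs to $S_\varepsilon$ for all small $h$. This gives the second assertion. $\square$

The following problem is $\exists\mathbb R$-complete [17]: decide whether a system of equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$ has a solution with all variables in $[\frac12,2]$.

**Corollary 5.1** *For the total variation norm:*

1. *Let $V$ be a nonempty subset of a unit cube, defined by finitely many polynomial equations and weak inequalities with rational coefficients. There is a game whose set of $\widetilde{\mathfrak P}$-viscosity solutions is mapped homeomorphically onto $V$ by a rational linear map.*
2. *It is $\exists\mathbb R$-hard to distinguish the games in which all $\widetilde{\mathfrak P}$-viscosity solutions have $t_1=0$ from those in which all have $t_1=1$.*

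**Proof**

Point 1. Build up the monomials by introducing new variables and equations $z=z'z''$. The original conditions become affine, and all $N$ variables lie in $[0,1]$.

Embed $[0,1]^N$ in $\Delta_{2N}$ by $z_i=Np_i$ and $p_i+p_{N+i}=1/N$. An affine inequality has the form $a(p)\,|p|\ge0$. An equation $z=z'z''$ amounts to the two inequalities $z'z''\ge z$ and $(-z')z''\ge-z$.

We obtain a set $Z$ as in Theorem 5.1, mapped homeomorphically onto $V$ by a linear map. It remains to take $g=0$.

Point 2. After rescaling the variables, the same construction turns an instance of the problem above into a set $Z\subseteq\Delta_d$, in polynomial time. This set is nonempty exactly when the instance is solvable. With the forms written homogeneously, put
$$Z'=\{(\pi,p)\in\Delta_{1+d}:\ (-\pi)\,|p|\ge0,\ \ a_l(p)b_l(p)\ge c_l(p)\ \forall l\}=\{e_1\}\cup(\{0\}\times Z).$$
Apply Theorem 5.1 to $Z'$, with $g=\pi$. If $Z\neq\emptyset$, the second assertion gives $t_1=0$. If $Z=\emptyset$, the first assertion gives $t_1=1$. $\square$

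## 6 Illustrative examples

In the first example, two regularizations give unique viscosity solutions with disjoint supports.

**Example 6.1** Consider $\Gamma(Q,w)$ with $Q=\{p\in\Delta_3:p_1=p_2\}$ and $w=(2,2,3)$. The lower semicontinuous envelope of $\psi$ is $\langle w,u\rangle+|p_1-p_2|$. So the relaxed problem of [1] is solved by the whole segment $Q\times\{0\}$.

By Proposition 4.1, the only $\widetilde{\mathfrak M}$-viscosity solution has $p=(\frac12,\frac12,0)$. The only $\widetilde{\mathfrak E}$-viscosity solution has $p=(0,0,1)$.

The next example shows that algebraic numbers cannot be avoided in Theorem 3.1.

**Example 6.2** Let $A$ be an $n\times n$ matrix with positive rational entries. Give the follower $n+1$ actions, with $F_0=L_0=0$ and with $F_j(t)=t_j$, $L_j(t)=(At)_j$ for $j=1,\dots,n$.

Then $\omega=0$, and $v(\lambda)=0$ exactly when $At\le\lambda t$ for some $t\in\Delta_n$. By the Perron–Frobenius theorem, $\lambda^*$ is the spectral radius of $A$, and $X(\lambda^*)$ consists of its Perron vector. This vector is therefore the only $\widetilde{\mathfrak M}$-viscosity solution. For the matrix with rows $(1,2)$ and $(1,1)$, it is $(2-\sqrt2,\sqrt2-1)$.

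In contrast, every point of $\Delta_n$ is an $\widetilde{\mathfrak E}$-viscosity solution, since $i_\varepsilon(t)=0$ whenever $\min_jt_j\ge\varepsilon$.

Finally, the degree bound of Theorem 3.1 fails by an exponential margin for the proximal family.

**Example 6.3** The equations $z_0=\frac12$ and $z_i^2=z_{i-1}$, $i=1,\dots,k$, have a single solution in $[0,1]^{k+1}$, and $z_k=2^{-2^{-k}}$. The construction of Corollary 5.1 gives a game of size polynomial in $k$, with $O(k)$ pure strategies for each player. Its unique $\widetilde{\mathfrak P}$-viscosity solution has a coordinate of algebraic degree $2^k$.

## 7 Conclusions

For finite games, the three inner regularizations considered here approach the same security value and all produce viscosity solutions, but they select differently. With the total variation norm, the selection takes polynomial time for the strict $\varepsilon$-solutions, is $\mathrm{FP}^{\mathrm{NP}}$-complete for the Ekeland family, and is $\exists\mathbb R$-hard for the proximal family. The preference expressed in [1] for the strict $\varepsilon$-solutions thus has a computational justification: unless $\mathrm P=\mathrm{NP}$, they are the only one of the three for which a viscosity solution can always be found in polynomial time.

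These are worst-case results, and they concern games whose relaxed problem has several solutions. When it has only one, every inner regularization selects it. For the proximal family we have proved a lower bound only, and for the Euclidean norm only NP-hardness. The exact complexity in these cases remains open.
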